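# Prokhorov Rates and Lower Bounds for the Conditional Set-Indexed Empirical Process of Missing at Random Functional Ergodic Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a rate in the functional central limit theorem for the kernel conditional empirical process indexed by sets, at a fixed value of a functional covariate. Responses may be missing at random, and covariates may depend on past responses. We assume that a response depends on the past only through its covariate, that the kernel is bounded away from zero on its support, and that nearby conditional laws are dominated and within $\omega$ of the target in total variation. Suppose that the sum of the squared weights is within relative error $\varrho$ of $N$ with probability $1-\sqrt\varrho$. Then the Prokhorov and Ky Fan distances to the limiting bridge are at most a constant times $\Delta(N)+\sqrt\varrho+\Psi(\omega)$. For bracketing numbers of order $\varepsilon^{-r}$, $\Delta(N)$ is $N^{-1/(2r+2)}$ up to a logarithmic factor and $\Psi(\omega)\asymp\sqrt{\omega\log(e/\omega)}$. For bracketing entropy of order $\varepsilon^{-\gamma}$, $0<\gamma<1$, $\Delta(N)=(\log N)^{-(1-\gamma)/(2\gamma)}$ and $\Psi(\omega)\asymp\omega^{(1-\gamma)/2}$. Stationary ergodic examples show that no term can be reduced in general, except possibly the logarithmic factor in $\Delta(N)$ in the polynomial case.

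**Keywords:** conditional distribution; empirical process; ergodic functional data; missing at random; Prokhorov metric; Ky Fan metric; bracketing entropy

**MSC:** 60F17; 60G42; 62G05; 62G20

## 1. Introduction

The weak convergence of conditional empirical processes was studied by Stute [2] and by Horváth and Yandell [3] for independent data, by Polonik and Yao [4] for classes of sets under strong mixing, and by Portier [5] for nearest neighbor weights. For covariates in a semi-metric space, Laïb and Louani [6] replaced mixing by ergodicity. Ling, Liang and Vieu [7] allowed responses missing at random (MAR), and Souddi, Madani and Bouzebda [8] considered the set-indexed process. Theorem 3 of Bouzebda, Souddi and Madani [1] combines these features and states weak convergence to a Gaussian process under a bracketing condition. It gives no rate, and Remark 1 of [1] asks for a link with the Prokhorov and Ky Fan metrics.

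Rates are better understood for independent data. The construction of Komlós, Major and Tusnády [9], developed by Massart [10], Rio [11] and Cattaneo and Yu [12], gives fast rates under geometric conditions on the class and the law. Beck [13] proved lower bounds for balls and orthants. Under entropy conditions alone, Berthet and Mason [14] obtained the exponent $1/(2+5\nu_0)$ for uniform $L_2$ covering numbers of order $\varepsilon^{-\nu_0}$. For sets with $L_1$ exponent $r$, this is $1/(10r+2)$. They also obtained the logarithmic rate above for exponentially large classes. Yurinskii's coupling has been extended to martingales and to higher orders in [15,16].

The aim of this paper is to find the rate for the conditional process. Our bound separates three sources of error: the size of the class, the fluctuation of the design and the variation of the conditional law. Under the assumptions of Section 2.1, we obtain the following.

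- For polynomial bracketing numbers, the exponent is $1/(2r+2)$, and it cannot be improved. To our knowledge it has not appeared even for independent data.
- The design costs $\sqrt\varrho$, with no logarithmic factor. This order is attained by a stationary ergodic sequence. For one-dimensional random sums in the Kolmogorov distance, the same order was found by Landers and Rogge [17].
- The variation of the conditional law costs $\Psi(\omega)$, and this order is also attained.

The proof uses a Gaussian coupling for predictably weighted sums. It follows the one-step replacement scheme of Zhai [18], with Hermite expansions as in Bonis [19] and linear interpolation of densities as in Peyre [20]. A related coordinatewise coupling for independent vectors is due to Ruan [21]. The logarithm that a direct treatment of the design would produce is removed by a reversibility argument for the Ornstein–Uhlenbeck process.

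Section 2 introduces the process and the assumptions. Section 3 contains the main results, and Section 3.1 discusses the bandwidth. Section 4 treats confidence bands and Section 5 concludes. All proofs are in Appendix A.

## 2. The Set-Indexed Conditional Empirical Process

Let $X_i$ take values in a semi-metric space $(\mathcal E,d_{\mathcal E})$ and $Y_i$ in $\mathbb R^d$. The indicator $\delta_i$ equals $1$ when $Y_i$ is observed and $0$ otherwise. Let $\mu(\cdot\mid x')$ be the conditional law of the response. Fix $x\in\mathcal E$ and a bandwidth $h>0$, and put $P=\mu(\cdot\mid x)$ and
$$
w_i=\delta_iK\big(d_{\mathcal E}(x,X_i)/h\big),\qquad W_n=\sum_{i\le n}w_i,\qquad V_n=\sum_{i\le n}w_i^2 .
$$
The estimator and its centering are
$$
\mu_n(C,x)=\frac1{W_n}\sum_{i\le n}w_i\mathbb 1_{\{Y_i\in C\}},\qquad
\bar\mu_n(C,x)=\frac1{W_n}\sum_{i\le n}w_i\,\mu(C\mid X_i).
$$
For $C$ in a countable class $\mathcal C$ of Borel sets, define
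$$
\nu_n(C)=\frac{W_n}{\sqrt{V_n}}\big(\mu_n(C,x)-\bar\mu_n(C,x)\big),\qquad
\tilde\nu_n(C)=\frac{W_n}{\sqrt{V_n}}\big(\mu_n(C,x)-P(C)\big),
$$
with the value $0$ if $V_n=0$. Let $G$ be the $P$-Brownian bridge, the centered Gaussian process with covariance $P(C\cap C')-P(C)P(C')$.

Write $\|\cdot\|$ for the supremum norm and $F^\varepsilon$ for the open $\varepsilon$-neighborhood of $F$. The Prokhorov distance is
$$
\rho_P(\nu,G)=\inf\{\varepsilon>0:\ \mathbb P^*(\nu\in F)\le\mathbb P(G\in F^\varepsilon)+\varepsilon\ \text{ for all }F\subset\ell^\infty(\mathcal C)\}.
$$
The minimal Ky Fan distance $\rho_K(\nu,G)$ is the infimum of those $\varepsilon$ for which an extension of the probability space carries a version of $G$ with $\mathbb P(\|\nu-G\|>\varepsilon)\le\varepsilon$. Clearly $\rho_P\le\rho_K\le1$.

### 2.1. Assumptions and Notation

For a probability measure $\Lambda$, an $\varepsilon$-bracket is a pair of Borel sets $C^-\subset C^+$ with $\Lambda(C^+\setminus C^-)\le\varepsilon$. Let $\mathcal N(\varepsilon,\mathcal C,\Lambda)$ be the least number of such brackets needed so that each member of $\mathcal C$ lies between the two sets of one bracket. For $A\ge e$ and $r>0$, put
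$$
H(\varepsilon)=\begin{cases}\log(A\varepsilon^{-r}),&\gamma=0,\\ A\varepsilon^{-\gamma},&0<\gamma<1,\end{cases}
\qquad
\Delta(N)=\begin{cases}(\log N)^{1/2}\big(\log^5N/N\big)^{1/(2r+2)},&\gamma=0,\\ (\log N)^{-(1-\gamma)/(2\gamma)},&0<\gamma<1.\end{cases}
$$
Put also $\Psi(\varepsilon)=\sqrt{\varepsilon H(\varepsilon)}$ and $\Psi(0)=0$.

**(H1)** There is a filtration $(\mathfrak G_i)_{i\ge0}$ such that $(X_i,\delta_i)$ is $\mathfrak G_{i-1}$-measurable and $\delta_iY_i$ is $\mathfrak G_i$-measurable. On $\{\delta_i=1\}$, the conditional law of $Y_i$ given $\mathfrak G_{i-1}$ is $\mu(\cdot\mid X_i)$.

**(H2)** For some $\kappa\in(0,1]$, $\kappa\mathbb 1_{[0,1]}\le K\le\mathbb 1_{[0,1]}$.

**(H3)** The numbers $N\ge3$ and $\varrho\ge0$ satisfy $\mathbb P(|V_n-N|>\varrho N)\le\sqrt\varrho$.

**(H4)** For some $\omega\in[0,1]$, $|\mu(B\mid x')-P(B)|\le\omega$ for all Borel sets $B$ whenever $d_{\mathcal E}(x,x')\le h$.

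**(H5)** There are a probability measure $\Lambda$ and $b\ge1$ such that $P\le b\Lambda$ and $\log\mathcal N(\varepsilon,\mathcal C,\Lambda)\le H(\varepsilon)$ for $0<\varepsilon\le1$.

**(H6)** $\mu(\cdot\mid x')\le b\Lambda$ whenever $d_{\mathcal E}(x,x')\le h$.

### 2.2. Comments on the Assumptions

Condition (H1) combines the Markov-type condition of [1,6], imposed on all Borel sets, with the MAR mechanism given the past. It allows $X_{i+1}$ to depend on $Y_i$. Condition (H2) holds for the kernels of [1] with $K(1)>0$, after rescaling.

Ergodicity enters only through (H3), which replaces the small ball assumptions of [1]. The number $N$ is the effective sample size, of order $n\phi(h)$ in their notation.

With $\Lambda=P$, (H5) is implied by condition $(R_\gamma)$ of [1,4], where we read the printed $\log(A\varepsilon)$ as $\log(A\varepsilon^{-r})$. For example, lower orthants have $\gamma=0$ and $r=d$. The restriction $\gamma<1$ is necessary under entropy conditions alone, since convex subsets of a cube in $\mathbb R^3$ have $\gamma=1$ and are not Donsker [22]. Countability only serves measurability.

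Our setting is more restrictive than that of [1] in two ways. First, (H4) concerns total variation, whereas [1] assumes Hölder continuity on $\mathcal C$ and regularity of a conditional density. Second, we need either (H6), a domination condition as in [5], or undersmoothing. Both (H4) and (H6) hold, with $\omega=O(h^\beta)$, in a regression model with nondegenerate Gaussian errors and a $\beta$-Hölder regression operator. We also center at $\bar\mu_n$ or $P$ rather than at an expectation of $\mu_n$. These centerings are equivalent when $\sqrt N\omega\to0$.

## 3. Main Results

**Theorem 1** (Rate of convergence). *There is a constant $c$, depending only on $A,r,\gamma,b,\kappa$, with the following properties.*

*(i) Under (H1)–(H6),*
$$
\rho_K(\nu_n,G)\le c\,\{\Delta(N)+\sqrt\varrho+\Psi(\omega)\}.
$$

*(ii) Under (H1)–(H5), both $\rho_K(\nu_n,G)$ and $\rho_K(\tilde\nu_n,G)$ are at most*
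$$
c\,\{\Delta(N)+\sqrt\varrho+\sqrt N\,\omega\}.
$$

The next result examines the three terms of (i) one at a time.

**Theorem 2** (Lower bounds). *Fix either $\gamma=0$ and $r>0$, or $0<\gamma<1$, and let $K=\mathbb 1_{[0,1]}$. There are constants $A\ge e$ and $c>0$, a countable class $\mathcal C$ of subsets of $\mathbb R$, and a law $\Lambda$ satisfying the entropy bound in (H5), such that the following statements hold.*

*(a) Let the responses be i.i.d. with law $\Lambda$ and independent of $(X_i,\delta_i)_{i\ge1}$. If $N\ge1/c$ and $\mathbb P(V_n\le2N)\ge7/8$, then*
$$
\rho_P(\nu_n,G)\ge\begin{cases}cN^{-1/(2r+2)},&\gamma=0,\\ c\,\Delta(N),&0<\gamma<1.\end{cases}
$$

*(b) Let $1/(cN)\le\varrho\le c$. There are a sample size $n$ and a stationary ergodic sequence, depending on $(N,\varrho)$, that satisfy (H1)–(H6) with $\omega=0$ for a class consisting of one set, and for which $\rho_P(\nu_n,G)\ge c\sqrt\varrho$.*

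*(c) Let $0<\omega\le c$. There is an i.i.d. sequence satisfying (H1)–(H6) for $\mathcal C$ and $\Lambda$, with $b=2$ and $V_n=N=n$, for which $\liminf_n\rho_P(\nu_n,G)\ge c\Psi(\omega)$.*

Logarithmic lower bounds for independent data were studied by I. S. Borisov in the 1980s, and we claim no priority for the case $\gamma>0$ of (a).

**Corollary 1** (Weak convergence). *Assume (H1), (H2), (H4) and (H5) with $h=h_n$, $\omega=\omega_n\to0$ and fixed $\kappa,b,\Lambda$. Suppose that $n\phi(h_n)\to\infty$ and that*
$$
W_n/(n\phi(h_n))\to\lambda_1>0,\qquad V_n/(n\phi(h_n))\to\lambda_2>0
$$
*in probability. If either (H6) holds or $n\phi(h_n)\omega_n^2\to0$, then $\sqrt{n\phi(h_n)}\,(\mu_n-\bar\mu_n)$ converges weakly in $\ell^\infty(\mathcal C)$ to $(\sqrt{\lambda_2}/\lambda_1)G$.*

In the setting of [1], Lemma A2 there, applied to $K$ and $K^2$, gives $\lambda_j=M_jf_1(x)\mathcal P(x)$ in their notation. The limit is then the one in their Theorem 3.

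**Remark 1.** Let $\bar V_n=\sum_{i\le n}\mathbb E(w_i^2\mid\mathfrak F_{i-1})$, where $(\mathfrak F_i)$ is the natural filtration of the data. If (H3) holds for $\bar V_n$ with $\varrho'\le1$, Freedman's inequality gives (H3) for $V_n$ with $\varrho=c(\varrho'+\sqrt{\log N/N})$. For i.i.d. data, $N=n\mathbb Ew_1^2$ gives $\varrho'=0$. The design term is then absorbed by $\Delta(N)$ whenever $r\ge1$ or $\gamma>0$.

**Remark 2.** Replacing $\delta_i$ by $\delta_i\mathbb 1_{\{V_{i-1}<N\}}$ preserves (H1). For this stopped estimator, (H3) holds with $\varrho=\max\{1/N,\mathbb P(V_n<N)^2\}$, where $V_n$ refers to the original weights. A lower bound on the number of visits is then all that is required of the design.

### 3.1. The Choice of the Bandwidth

Suppose that $\gamma=0$, $N\asymp nh^s$, $\omega\asymp h^\beta$ and $\varrho=O(N^{-1/(r+1)})$, and ignore logarithmic factors. Theorem 1(i) is optimized by $h^\beta\asymp N^{-1/(r+1)}$, which gives the rate
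$$
n^{-\beta/(2\beta(r+1)+2s)}.
$$
Theorem 1(ii) is optimized by $h^\beta\asymp N^{-(r+2)/(2r+2)}$, which gives the rate
$$
n^{-\beta/(2\beta(r+1)+s(r+2))}.
$$

## 4. Application to Simultaneous Confidence Bands

For $t>0$, consider the band $\mu_n(C,x)\pm t\sqrt{V_n}/W_n$, $C\in\mathcal C$. It is taken to be $[0,1]$ when $V_n=0$.

**Theorem 3.** *Under (H1)–(H5), the probability that the band contains $\mu(C\mid x)$ for all $C\in\mathcal C$ differs from $\mathbb P(\|G\|\le t)$ by at most $c_t\{\Delta(N)+\sqrt\varrho+\sqrt N\omega\}$. The constant $c_t$ depends only on $t$, the law of $G$ and the constant of Theorem 1.*

For half-lines and a continuous $P$, one takes for $t$ a quantile of the Kolmogorov distribution. For a general class, the same bound controls the error in the level of the supremum test of a simple hypothesis $\mu(\cdot\mid x)=P_0$.

## 5. Concluding Remarks

For $0<\gamma<1$, each term of Theorem 1(i) has the best possible order. For $\gamma=0$ the same is true of the design and smoothness terms, but a factor $(\log N)^{1/2+5/(2r+2)}$ separates the upper and lower bounds on the class term. We have not closed this gap. The lower bounds are worst-case statements, and classes with additional geometry can converge faster. Uniformity in $x$ and data-driven bandwidths are not treated.

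## Appendix A

The letter $c$ denotes constants that may change from line to line. On $\mathbb R^M$, $\|\cdot\|$ is the maximum norm, $|\cdot|$ is the Euclidean norm, and $\mathcal W_p$ is the Wasserstein distance for $\|\cdot\|$. We use the following published results.

**(F1)** [23] If a martingale $\mathbb M$ starts at $0$ and has increments bounded by $2$, then $\mathbb P(|\mathbb M|>\sqrt{2vy}+2y,\ \langle\mathbb M\rangle\le v)\le2e^{-y}$.

**(F2)** [24, Theorem 4.8] The map $(\alpha,\alpha')\mapsto\mathcal W_p^p(\alpha,\alpha')$ is convex under arbitrary mixtures.

**(F3)** [25, Theorem 8.2.1] Let $(m_s)_{0\le s\le1}$ be a weakly continuous curve of probability measures solving the continuity equation with velocity $v_s$, where $\iint|v_s|^p\,dm_s\,ds<\infty$ and $p>1$. Then the $m_s$ are the marginals of a random integral curve of $v$. Consequently, $\mathcal W_p^p(m_0,m_1)\le\iint\|v_s\|^p\,dm_s\,ds$.

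**(F4)** [26, Theorem 5.10] On the $k$th Gaussian chaos, $\|f\|_p\le p^{k/2}\|f\|_2$ for $p\ge2$.

**(F5)** On a Polish space, the Prokhorov distance equals the minimal Ky Fan distance [27, Section 11.6]. A coupling can be realized on an extension of any space carrying one of its components [28, Theorem 6.10].

For each $\varepsilon$, fix a minimal family of $\varepsilon$-brackets, using the single bracket $(\emptyset,\mathbb R^d)$ for $\varepsilon=1$. Assign to each $C\in\mathcal C$ one bracket $(C_\varepsilon^-,C_\varepsilon^+)$ containing it. Let $\pi_\varepsilon C\in\mathcal C$ be a fixed representative of the sets assigned to that bracket. Put
$$
\varepsilon_*=N^{-1/(1+\gamma)},\qquad e_N=N^{\gamma/(1+\gamma)}\log^2N,
$$
and note that $e_N\le c\sqrt N\Delta(N)$.

**Lemma A1.** *Assume (H5). Let $(Z_k)_{k\le L}$ be adapted to $(\mathcal H_k)$, with conditional laws $P_k\le b\Lambda$ given $\mathcal H_{k-1}$. Let $a_k\in[0,1]$ be predictable, with $\sum a_k\le q\le3N/\kappa^2$. Put $\mathbb M(f)=\sum_ka_k(f(Z_k)-P_kf)$. For $\varepsilon_*\le\varepsilon\le1$ and $1\le u\le2\log N$, each of the bounds*
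$$
\sup_{C\in\mathcal C}|\mathbb M(C)-\mathbb M(\pi_\varepsilon C)|\le c\big\{\sqrt{q\varepsilon(H(\varepsilon)+u)}+e_N\big\},\qquad
\sup_{C\in\mathcal C}|\mathbb M(C)|\le c\{\sqrt{qu}+e_N\}
$$
*holds with probability at least $1-4e^{-u}$.*

**Proof.** We use the usual chaining with brackets. Let $\varepsilon_j=2^{-j}\varepsilon$, and let $J$ be the least index with $\varepsilon_J\le\varepsilon_*$. Put $y_j=2H(\varepsilon_j)+u+j$.

At level $1\le j\le J$, there are at most $e^{2H(\varepsilon_j)}$ links $f=\mathbb 1_{C^-_{\varepsilon_j}}-\mathbb 1_{C^-_{\varepsilon_{j-1}}}$. Each has $\Lambda|f|\le3\varepsilon_j$. By (F1), outside an event of probability $2e^{-u}$, all links at all levels satisfy
$$
|\mathbb M(f)|\le\sqrt{6bq\varepsilon_jy_j}+2y_j .
$$
Outside another event of probability $2e^{-u}$, the same bound with $j=J$ holds for every $g=\mathbb 1_{C^+_{\varepsilon_J}\setminus C^-_{\varepsilon_J}}$. Moreover,
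$$
|\mathbb M(C\setminus C^-_{\varepsilon_J})|\le|\mathbb M(g)|+2bq\varepsilon_J .
$$

Since $H(\varepsilon_j)\le c\,2^{\gamma j}(1+j)H(\varepsilon)$ and $\gamma<1$, the square roots sum to at most $c\sqrt{q\varepsilon(H(\varepsilon)+u)}$. Since $J\le c\log N$, we also have $\sum_jy_j+q\varepsilon_J\le ce_N$. This bounds $\sup_C|\mathbb M(C)-\mathbb M(C_\varepsilon^-)|$. The first assertion follows because $C$ and $\pi_\varepsilon C$ have the same bracket. The second is the case $\varepsilon=1$. □

Apply the lemma to i.i.d. variables with law $P$, with $a_k=1$ and $q=L=N\to\infty$. The central limit theorem on finite subclasses gives, for $0<\varepsilon\le1$ and $u\ge1$,
$$
\mathbb P\Big(\sup_C|G(C)-G(\pi_\varepsilon C)|>c\sqrt{\varepsilon(H(\varepsilon)+u)}\Big)\le4e^{-u},\qquad \mathbb E\|G\|\le c. \tag{A1}
$$
In particular, $G$ is tight in $\ell^\infty(\mathcal C)$.

**Lemma A2.** *Let $p\ge2$, and let $Q\succeq8pI$ be an $M\times M$ matrix. Let $\xi$ be centered, with $|\xi|\le1$ and covariance $\Gamma\preceq\lambda Q$. Then*
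$$
\mathcal W_p\big(\mathcal L(\xi)*\mathsf N(0,Q),\ \mathsf N(0,Q+\Gamma)\big)\le64\lambda pM^{1/p}.
$$

**Proof.** Put $\mathsf g=\mathsf N(0,Q)$ and $\sigma^2=8p$, and let $\eta\sim\mathsf N(0,\Gamma)$. Write
$$
E_a(z)=\exp\big(\langle Q^{-1}a,z\rangle-\tfrac12\langle Q^{-1}a,a\rangle\big).
$$
For $\zeta\in\{\xi,\eta\}$, the measure $\mathcal L(\zeta)*\mathsf g$ has density $f_\zeta=\mathbb EE_\zeta$ with respect to $\mathsf g$. Jensen's inequality and $\mathbb E|\zeta|^2\le1$ give $f_\zeta\ge1/2$.

*A flux.* Let $\Pi_j$, $j\ge0$, be the spectral projection of $Q$ for $[4^j\sigma^2,4^{j+1}\sigma^2)$. Put $\Pi_{\ge j}=\sum_{i\ge j}\Pi_i$ and $A_{j,s}=s\Pi_j+\Pi_{\ge j+1}$. The segments $s\mapsto A_{j,s}\zeta$, $0\le s\le1$, together join $0$ to $\zeta$. Hence, for smooth compactly supported $F$,
$$
\int F(f_\zeta-1)\,d\mathsf g=\int\langle\nabla F,U_\zeta\rangle\,d\mathsf g,\qquad
U_\zeta=\sum_j\int_0^1\mathbb E\big[\Pi_j\zeta\,E_{A_{j,s}\zeta}\big]\,ds. \tag{A2}
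$$
The expectations converge in $L_2(\mathsf g)$, because $\mathbb E|\zeta|e^{|\zeta|^2/32}<\infty$.

We have $E_a=\sum_kI_k((Q^{-1/2}a)^{\otimes k})/k!$, where $I_k(T)$ lies in the $k$th chaos and $\|I_k(T)\|_2=\sqrt{k!}\,|T|$ for symmetric tensors $T$. For a unit vector $\theta$, it follows that $\langle\theta,U_\zeta\rangle=\sum_kI_k(T_k)/k!$, where
$$
T_k=\sum_j\int_0^1A_{j,s}^{\otimes k}T_{k,j}\,ds,\qquad
T_{k,j}=\mathbb E\big[\langle\Pi_j\theta,\zeta\rangle(Q^{-1/2}\zeta)^{\otimes k}\big].
$$
The terms $k=0,1$ are the same for $\xi$ and $\eta$.

*The terms $k\ge2$.* Let $i\ge j$ and $\mathbf y=\Pi_{\ge i}Q^{-1/2}\zeta$. Then $|\mathbf y|^2\le4^{-i}\sigma^{-2}|\zeta|^2$ and $\mathbb E\mathbf y\mathbf y^\top\preceq\lambda I$. The latter implies $|\mathbb E\alpha\mathbf y|^2\le\lambda\mathbb E\alpha^2$ for every scalar random variable $\alpha$. Apply this to $\alpha=\langle\Pi_j\theta,\zeta\rangle\mathbf y_{l_1}\cdots\mathbf y_{l_{k-1}}$ and sum over the indices. We get
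$$
|\Pi_{\ge i}^{\otimes k}T_{k,j}|^2\le\lambda\,4^{-i}\sigma^{2-2k}\,\mathbb E\big[\langle\Pi_j\theta,\zeta\rangle^2|\zeta|^{2k-2}\big].
$$
The last expectation is at most $2^kk!\,\mathbb E\langle\Pi_j\theta,\zeta\rangle^2$. This is immediate for $\xi$. For $\eta$, it follows from Hölder's inequality and $\mathbb E|\eta|^{2k}\le(2k-1)!!$. Also $\mathbb E\langle\Pi_j\theta,\zeta\rangle^2\le\lambda4^{j+1}\sigma^2|\Pi_j\theta|^2$. Therefore
$$
|\Pi_{\ge i}^{\otimes k}T_{k,j}|\le2\lambda\sigma^{2-k}\sqrt{2^kk!}\;2^{j-i}|\Pi_j\theta|.
$$

The projections $R_i=\Pi_{\ge i}^{\otimes k}-\Pi_{\ge i+1}^{\otimes k}$ are mutually orthogonal and sum to the identity. They commute with the contractions $A_{j,s}^{\otimes k}$, and $R_iA_{j,s}^{\otimes k}=0$ for $i<j$. Hence $|R_iT_k|\le\sum_{j\le i}|\Pi_{\ge i}^{\otimes k}T_{k,j}|$. Young's convolution inequality now gives
$$
|T_k|\le4\lambda\sigma^{2-k}\sqrt{2^kk!}.
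$$
By (F4), $\|I_k(T_k)/k!\|_p\le32\lambda p\,2^{-k}$. Thus every coordinate of $U=U_\eta-U_\xi$ has $L_p(\mathsf g)$ norm at most $32\lambda p$.

*Transport.* Put $f_s=(1-s)f_\xi+sf_\eta\ge1/2$. By (A2), the measures $f_s\mathsf g$ solve the continuity equation with velocity $U/f_s$. Moreover,
$$
\int\|U/f_s\|^pf_s\,d\mathsf g\le2^pM(32\lambda p)^p .
$$
The result follows from (F3). □

**Lemma A3.** *Let $\zeta\in\mathbb R^M$ be centered, with $|\zeta|\le1$ and covariance $\Sigma$. For $k\le L$, let $\zeta_k$ be $\mathcal H_k$-measurable, independent of $\mathcal H_{k-1}$ and distributed as $\zeta$. Let $a_k\in[0,1]$ be predictable, with $|\sum a_k^2-T|\le1$ for a constant $T\ge0$. Then, for $p\ge2$, almost surely,*
$$
\mathcal W_p\Big(\mathcal L\big(\textstyle\sum_ka_k\zeta_k\mid\mathcal H_0\big),\ \mathsf N(0,T\Sigma)\Big)\le c\,pM^{1/p}\log(e+T).
$$

**Proof.** Put $s_k=T+1-\sum_{l\le k}a_l^2\ge0$ and $\mathsf g(s)=\mathsf N(0,s\Sigma+8pI)$. Let $\alpha_k$ be the conditional law of $\sum_{l>k}a_l\zeta_l$ given $\mathcal H_k$, convolved with $\mathsf g(0)$. We prove by backward induction that
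$$
\mathcal W_p(\alpha_k,\mathsf g(s_k))\le M^{1/p}\Big\{\sqrt{2p}+128p\log\Big(1+\frac{s_k}{8p}\Big)\Big\}. \tag{A3}
$$
This holds for $k=L$, since $s_L\le2$ and $\Sigma\preceq I$.

Assume it for some $k\ge1$. Both $a_k$ and $s_k$ are $\mathcal H_{k-1}$-measurable. Translate the two measures by $a_k\zeta_k$ and average conditionally on $\mathcal H_{k-1}$. By (F2), the right side of (A3) bounds the distance between $\alpha_{k-1}$ and $\mathcal L(a_k\zeta)*\mathsf g(s_k)$, where $a_k$ is held fixed.

Now apply Lemma A2 with $Q=s_k\Sigma+8pI$ and $\lambda=a_k^2/(s_k+8p)$. Since
$$
\lambda\le2\log(1+\lambda)=2\log\frac{s_{k-1}+8p}{s_k+8p},
$$
the triangle inequality gives (A3) for $k-1$.

Finally, take $k=0$. Removing the extra Gaussian summands from the two measures costs at most $cpM^{1/p}$. □

The next lemma permits an arbitrary random time, which need not be a stopping time.

**Lemma A4.** *Let $B$ be a centered Brownian motion in $\mathbb R^M$ with any covariance, and suppose that $\mathbb E\|B(1)\|\le\mathsf m$, where $\mathsf m\ge1$. If $0<\varrho\le1/20$ and $t^*$ is a random variable with values in $[1-\varrho,1+\varrho]$, then*
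$$
\rho_P\big(B(t^*)/\sqrt{t^*},\,B(1)\big)\le60\,\mathsf m\sqrt\varrho .
$$

**Proof.** Put $U_s=B(t)/\sqrt t$, where $t=(1-\varrho)e^s$ and $0\le s\le\theta:=\log\frac{1+\varrho}{1-\varrho}$. Then $\theta\le e^\theta-1\le3\varrho$. The process $U$ is a stationary, reversible Ornstein–Uhlenbeck process. Started at $z$, it equals $e^{-s/2}(z+B'(e^s-1))$, with $B'$ a copy of $B$.

Let $R=\varrho^{-1/2}$ and $\eta=20\mathsf m\sqrt\varrho$. If $\|z\|\le R+3\eta$, then $(1-e^{-s/2})\|z\|\le0.3\eta$. Doob's inequality therefore gives
$$
\mathbb P_z\Big(\sup_{s\le\theta}\|U_s-z\|\ge\eta\Big)\le\frac{\mathsf m\sqrt{3\varrho}}{0.7\eta}\le\frac14\qquad(\|z\|\le R+3\eta). \tag{A4}
$$

Let $F$ be closed and put $F'=F\cap\{\|z\|\le R\}$. Let $E$ be the event that $U$ visits $F'$ during $[0,\theta]$. We claim that
$$
\mathbb P(E)\le\mathbb P(U_0\in F^{3\eta}). \tag{A5}
$$
We may assume $F'\neq\emptyset$. Put $f=\operatorname{dist}(\cdot,F')$ and $\mathsf S=\{\eta\le f<3\eta\}$. Applying (A4) to the reversed process gives
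$$
\mathbb P(E,\,U_\theta\in\mathsf S)\le\tfrac14\mathbb P(U_0\in\mathsf S).
$$
Let $\tau$ be the first time, after a visit to $F'$, at which $f(U)=2\eta$. Continuity of the paths, the strong Markov property and (A4) give
$$
\mathbb P(E,\,f(U_\theta)\ge3\eta)\le\tfrac14\mathbb P(\tau\le\theta),\qquad
\mathbb P(E,\,U_\theta\in\mathsf S)\ge\tfrac34\mathbb P(\tau\le\theta).
$$
Consequently,
$$
\mathbb P(E)\le\mathbb P(f(U_0)<\eta)+\tfrac43\mathbb P(E,\,U_\theta\in\mathsf S)\le\mathbb P(f(U_0)<3\eta),
$$
which proves (A5).

By Doob's inequality, $\mathbb P(\sup_s\|U_s\|>R)\le2\mathsf m\sqrt\varrho$. Hence
$$
\mathbb P\big(B(t^*)/\sqrt{t^*}\in F\big)\le\mathbb P(B(1)\in F^{3\eta})+2\mathsf m\sqrt\varrho. \qquad\square
$$

**Proof of Theorem 1.** Since $\rho_K\le1$ and $N^{-1/2}\le c\Delta(N)$, we may assume that $N$ is large and that $1/N\le\varrho\le1/20$. Put $\Omega_0=\{|V_n-N|\le\varrho N\}$ and
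$$
\varepsilon_N=(\log^5N/N)^{1/(r+1)}\quad(\gamma=0),\qquad
\varepsilon_N=(2A/\log N)^{1/\gamma}\quad(\gamma>0).
$$
Then $\varepsilon_*\le\varepsilon_N\le\Psi(\varepsilon_N)\le c\Delta(N)$. The net $\mathcal D=\pi_{\varepsilon_N}\mathcal C$ has cardinality $M\le A\varepsilon_N^{-r}$ if $\gamma=0$, and $M\le\sqrt N$ if $\gamma>0$. In both cases,
$$
M\le N,\qquad \sqrt M\log^3N\le c\sqrt N\Delta(N). \tag{A6}
$$

*Step 1: Reindexing.* After time $n$, replace the data by artificial observations with $X_i=x$, $w_i=1$ and independent responses of law $P$. Extend the filtration accordingly. Let $\tau_1<\tau_2<\cdots$ be the indices with $w_i>0$, and put
$$
a_k=w_{\tau_k}\in[\kappa,1],\qquad \bar a_k=a_k\mathbb 1_{\{\tau_k\le n\}},\qquad
\bar Y_k=Y_{\tau_k},\qquad P_k=\mu(\cdot\mid X_{\tau_k}).
$$
By (H1), $\tau_k-1$ is a stopping time, and $\bar Y_k$ has law $P_k$ given $\mathfrak G_{\tau_k-1}$.

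Using an independent uniform variable for each $k$, couple $\bar Y_k$ maximally with a variable $Z_k$ of conditional law $P$. Let $\mathcal H_k$ be generated by $\mathfrak G_{\tau_{k+1}-1}$ and the first $k$ uniforms. Then $a_k$, $\bar a_k$ and $P_k$ are predictable, and $Z_k$ is independent of $\mathcal H_{k-1}$. By (H4),
$$
\mathbb P(\bar Y_k\ne Z_k\mid\mathcal H_{k-1})\le\omega .
$$
With $L=\lceil2N/\kappa^2\rceil$, define
$$
\bar S(C)=\sum_{k\le L}\bar a_k\big(\mathbb 1_C(\bar Y_k)-P_k(C)\big),\qquad
S(C)=\sum_{k\le L}\bar a_k\big(\mathbb 1_C(Z_k)-P(C)\big).
$$
On $\Omega_0$, at most $L$ of the original weights are positive, so $\nu_n=\bar S/\sqrt{V_n}$.

*Step 2: Replacing the conditional laws.* Assume (H6). Put $\omega'=\max(\omega,\varepsilon_N)$ and $u=1+\log(1/\omega')\le cH(\omega')$. Lemma A1, with $\varepsilon=\omega'$, controls the distances from $\bar S$ and $S$ to their values on the net $\pi_{\omega'}\mathcal C$.

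For each fixed $C$, $\bar S(C)-S(C)$ is a martingale with increments bounded by $2$ and predictable variation at most $L\omega$. Apply (F1) on the net with $y=H(\omega')+u$. Outside an event of probability $c\omega'\le c\Psi(\omega')$, we obtain
$$
\|\bar S-S\|\le c\sqrt N\{\Psi(\omega)+\Delta(N)\}. \tag{A7}
$$

Without (H6), use $\|\bar S-S\|\le\sum_{k\le L}\mathbb 1_{\{\bar Y_k\ne Z_k\}}+L\omega$. By (F1), outside an event of probability $2/N$,
$$
\|\bar S-S\|\le c(N\omega+\log N). \tag{A8}
$$
In addition, $\|\tilde\nu_n-\nu_n\|\le\omega W_n/\sqrt{V_n}\le c\sqrt N\omega$ on $\Omega_0$.

*Step 3: Coupling on a time grid.* Let $m=\lceil\log(1/\varrho)\rceil$ and $v_k=\sum_{j\le k}a_j^2$. For $0\le l\le m$, put
$$
t_l=(1-\varrho)N+2\varrho Nl/m,\qquad \sigma_l=\max\{k:v_k\le t_l\},
$$
and set $t_{-1}=\sigma_{-1}=0$. Since $v_{k+1}$ is $\mathcal H_k$-measurable, each $\sigma_l$ is a stopping time. Also $\sigma_m\le L$ and $t_l-1<v_{\sigma_l}\le t_l$.

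Let $\xi_k=(\mathbb 1_D(Z_k)-P(D))_{D\in\mathcal D}$, with covariance $\Sigma$, and put
$$
\mathbf S_l=\sum_{\sigma_{l-1}<k\le\sigma_l}a_k\xi_k .
$$
Apply Lemma A3 to the vectors $\xi_k/\sqrt M$ after time $\sigma_{l-1}$, with $p=\log N$. It shows that the conditional law of $\mathbf S_l$ given $\mathcal H_{\sigma_{l-1}}$ is within $c\sqrt M\log^2N$ of $\mathsf N(0,(t_l-t_{l-1})\Sigma)$ in $\mathcal W_p$.

Replace $\mathbf S_m,\mathbf S_{m-1},\dots,\mathbf S_0$ in turn by independent Gaussian vectors with these laws. By (F2), each replacement changes the joint law by at most $c\sqrt M\log^2N$ in the Wasserstein distance for the norm $\sum_l\|z_l\|$. There are at most $c\log N$ replacements.

By (F5), Markov's inequality and (A6), we can therefore construct a Brownian motion $B$ with covariance $\Sigma$ such that, outside an event of probability $1/N$,
$$
\max_{0\le l\le m}\Big\|\sum_{j=0}^{l}\mathbf S_j-B(t_l)\Big\|\le c\sqrt N\Delta(N). \tag{A9}
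$$

*Step 4: The random time.* On $\Omega_0$, let $l^*=\max\{l\le m:t_l\le V_n\}$, and let $l^*=0$ elsewhere. The restriction $\mathbf S$ of $S$ to $\mathcal D$ satisfies, on $\Omega_0$,
$$
\mathbf S=\sum_{j=0}^{l^*}\mathbf S_j+\mathbf R_{l^*+1},\qquad
\mathbf R_l=\sum_{\sigma_{l-1}<k\le\sigma_l}\bar a_k\xi_k,\qquad \mathbf R_{m+1}=0.
$$
For $1\le l\le m$, the weights in $\mathbf R_l$ are predictable and sum to at most $q=(2\varrho N/m+1)/\kappa$. Apply the second bound of Lemma A1 with $u=m$. Outside an event of probability $4me^{-m}\le c\sqrt\varrho$,
$$
\max_{l\ge1}\|\mathbf R_l\|\le c\{\sqrt{\varrho N}+e_N\}.
$$

By (A1) and Doob's inequality, $\max_l\|B(t_l)\|\le\sqrt{N/\varrho}$ outside an event of probability $c\sqrt\varrho$. On $\Omega_0$, we have $|V_n^{-1/2}-t_{l^*}^{-1/2}|\le c\varrho/\sqrt N$.

Together with (A9) and (H3), these bounds show that the Ky Fan distance between $\mathbf S/\sqrt{V_n}$ and $B(t_{l^*})/\sqrt{t_{l^*}}$ is at most $c\{\Delta(N)+\sqrt\varrho\}$. Lemma A4, applied to $B(N\,\cdot)/\sqrt N$, then yields
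$$
\rho_P\big(\mathbf S/\sqrt{V_n},\,G|_{\mathcal D}\big)\le c\{\Delta(N)+\sqrt\varrho\}. \tag{A10}
$$

*Step 5: Conclusion.* By (F5), an extension of the probability space carries a bridge $G$ indexed by $\mathcal C$ for which (A10) holds in the Ky Fan distance. Use Lemma A1 and (A1) with $\varepsilon=\varepsilon_N$ and $u=1+\log(1/\varepsilon_N)$. Outside an event of probability $c\varepsilon_N$,
$$
N^{-1/2}\sup_C|S(C)-S(\pi_{\varepsilon_N}C)|+\sup_C|G(C)-G(\pi_{\varepsilon_N}C)|\le c\Delta(N).
$$
Combining this with (A10) and (A7) proves (i). Using (A8) and the bound on $\|\tilde\nu_n-\nu_n\|$ in place of (A7) proves (ii). □

**Proof of Theorem 2.** *Construction of the class.* Take disjoint finite sets $B_j$, $j\ge2$, of positive integers, with cardinalities
$$
q_j=2^{\lceil rj\rceil}\quad(\gamma=0),\qquad q_j=2^{\lceil2^{\gamma j}\rceil}\quad(\gamma>0).
$$
Let $\Lambda$ give mass $1/2$ to $0$ and spread mass $2^{-j}$ uniformly over $B_j$. Identify $B_j$ with a discrete cube, and extend its $q_j-1$ nonconstant Walsh functions $\chi$ by zero. Let $\mathcal C$ consist of the empty set, the blocks $B_j$, the tails $\bigcup_{i\ge j}B_i$ and the sets $\{\chi=1\}$.

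Let $j\ge1$ be the least integer with $2^{-j}\le\varepsilon$. The bracket $(\emptyset,\bigcup_{i>j}B_i)$ covers all but at most $\sum_{2\le i\le j}(q_i+1)$ members of $\mathcal C$. Thus the entropy bound holds for a suitable $A$.

For $z\in\ell^\infty(\mathcal C)$ and a Walsh function $\chi$ on $B_j$, put $z(\chi)=2z(\{\chi=1\})-z(B_j)$. Then $|z(\chi)|\le3\|z\|$. We shall also use the fact that, for i.i.d. standard normal $g_i$, any reals $z_i$ and $q\ge2$,
$$
\mathbb P\Big(\max_{i<q}|g_i-z_i|\le\sqrt{\log q}\Big)\le\exp\big(-c\sqrt{q/\log q}\big). \tag{A11}
$$
This follows from the standard lower bound on the normal tail, since each factor is largest at $z_i=0$.

*Proof of (a).* For a block $B_j$, write $p=2^{-j}$ and $q=q_j$. The variables $G(\chi)$ of this block are i.i.d. $\mathsf N(0,p)$. The vector $(\nu_n(\chi))_\chi$ is determined by $V_n$ and by the numbers of retained responses at the points of $B_j$.

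Let $\gamma=0$, and take the least $j$ with $q\ge16Np$. Then $p\asymp N^{-1/(r+1)}$ and $q\asymp N^{r/(r+1)}$. By Markov's inequality, with probability at least $3/4$, we have $V_n\le2N$ and at most $q$ retained responses fall in $B_j$. On this event the vector takes at most $(2N+1)4^q$ values.

Let $F$ be the set of those $z$ whose Walsh vector is one of these values. For $\varepsilon=\sqrt p/20$,
$$
\mathbb P(G\in F^\varepsilon)\le(2N+1)4^q\Big(\frac{6\varepsilon}{\sqrt{2\pi p}}\Big)^{q-1}\le8(2N+1)2^{-q}\longrightarrow0 .
$$
Since $\mathbb P(\nu_n\in F)\ge3/4$, we obtain $\rho_P\ge\varepsilon$ for large $N$.

Let $\gamma>0$, and take the least $j$ with $q\ge N^4$. Then $\log q\asymp\log N$ and $p\asymp(\log N)^{-1/\gamma}$. On $\{V_n\le2N\}$ the vector takes at most $(2N+1)(q+1)^{2N}\le\exp(cq^{1/4}\log q)$ values. By (A11), the same argument applies with $\varepsilon=\frac13\sqrt{p\log q}\asymp\Delta(N)$.

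*Proof of (b).* Put $m=\lfloor\varrho N/4\rfloor$, $J=\lfloor N/m\rfloor$ and $n=20mJ$. Let $\ell$ be the largest odd integer not exceeding $\sqrt m/2$. If the constant in the statement is small, then $\ell\ge3$ and $\ell\asymp\sqrt{\varrho N}$.

Let $(\zeta_k)_{k\in\mathbb Z}$ be i.i.d. symmetric signs, and let $R_k=R_{k-1}+\zeta_k$ be the stationary walk on $\mathbb Z/\ell\mathbb Z$. Define
$$
\sigma_j=\min\{k\ge jm:R_k=0\}\wedge(j+1)m .
$$
Then $0\le\sigma_j-\sigma_{j-1}\le2m$. The mean time to hit $0$ is at most $\ell^2/4$, so $\mathbb P(R_{\sigma_j}\ne0)\le1/16$.

Take $\mathcal E=\{x,x'\}$ with $d_{\mathcal E}(x,x')>h$, and $\delta_i\equiv1$. Divide time into cycles of length $20m$, with an independent uniform phase, so that time $0$ lies in cycle $0$. The first $\sigma_j-\sigma_{j-1}$ observations of cycle $j$ have covariate $x$ and responses $\zeta_{\sigma_{j-1}+1},\dots,\zeta_{\sigma_j}$. The remaining observations equal $(x',0)$.

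Since $\ell$ is odd, the chain $(R_k,\zeta_k)$ is mixing. The sequence of cycles is therefore stationary and ergodic, and the uniform phase makes the observed sequence stationary and ergodic. The $\sigma_j$ are stopping times. Hence (H1) holds for the filtration generated by the phase and by the walk up to the last sign used. Take the single set $C=\{1\}$ and the dominating measure $P$.

We always have $|V_n-Jm|\le2m$. Hence $|V_n-N|\le3m\le\varrho N$, and (H3) holds.

Let $T$ be the sum of the signs observed at times $1,\dots,n$, so that $\nu_n(C)=T/(2\sqrt{V_n})$. With probability at least $9/10$, the phase is such that the signs of cycles $0$ and $J$ are exhausted by times $0$ and $n$, respectively. In that case $T\equiv R_{\sigma_J}-R_{\sigma_0}\pmod\ell$. Moreover, $\mathbb ET^2=\mathbb EV_n\le2N$. Thus, with probability at least $9/10-1/8-1/50>3/4$,
$$
T\in\ell\mathbb Z\quad\text{and}\quad|T|\le10\sqrt N .
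$$

On this event, $\nu_n(C)$ is within $5\varrho$ of the lattice $s\mathbb Z$, where $s=\ell/(2\sqrt N)\asymp\sqrt\varrho$. For small $\varrho$, we have $5\varrho+s/10\le s/8$. The variable $G(C)\sim\mathsf N(0,1/4)$ lies within $s/8$ of this lattice with probability at most $1/4+O(s)\le1/2$. Hence $\rho_P\ge s/10$.

*Proof of (c).* Choose $j$ with $p=2^{-j}\in(\omega/2,\omega]$. Let the $X_i$ be i.i.d. uniform on $\{x,x'\}$, where $0<d_{\mathcal E}(x,x')\le h$, and let $\delta_i\equiv1$. Let $P$ be the point mass at $0$, and put
$$
\mu(\cdot\mid x')=(1-p)P+\Lambda(\cdot\cap B_j).
$$
Both laws are at most $2\Lambda$, and their total variation distance is $p$. Here $G=0$.

As $n\to\infty$, the variables $\nu_n(\chi)$ of block $B_j$ converge jointly to i.i.d. $\mathsf N(0,p/2)$ variables. By (A11), for small $\omega$ and large $n$,
$$
\|\nu_n\|\ge\tfrac13\sqrt{(p/2)\log q_j}
$$
with probability at least $3/4$. The right side is of order $\Psi(\omega)$. □

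**Proof of Corollary 1.** Take $N=\lambda_2n\phi(h_n)$. Since $V_n/N\to1$ in probability, (H3) holds for some $\varrho_n\to0$. Theorem 1 gives $\rho_K(\nu_n,G)\to0$, and hence weak convergence. The result follows from Slutsky's lemma and $\sqrt{n\phi(h_n)V_n}/W_n\to\sqrt{\lambda_2}/\lambda_1$. □

**Proof of Theorem 3.** The coverage event is $\{\|\tilde\nu_n\|\le t\}$. As $G$ is tight, centered and Gaussian, the function $\Phi(t)=\mathbb P(\|G\|\le t)$ is positive and log-concave on $(0,\infty)$ [29]. It is therefore locally Lipschitz there. For every $\varepsilon>\rho_K(\tilde\nu_n,G)$,
$$
\Phi(t-\varepsilon)-\varepsilon\le\mathbb P(\|\tilde\nu_n\|\le t)\le\Phi(t+\varepsilon)+\varepsilon .
$$
Theorem 1(ii) gives the claim when its bound is below $t/2$. Otherwise the claim is trivial for a large enough $c_t$. □
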